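\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\X}{\mathcal X}
\newcommand{\mB}{\mathcal B}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\Sd}{S^{\dagger}}
\newcommand{\Fh}{\widehat F}
\newcommand{\Fk}{\overline F}
\newcommand{\bth}{{\widehat\beta}}
\newcommand{\bts}{{\beta^*}}
\newcommand{\alh}{{\widehat\alpha}}
\newcommand{\als}{{\alpha^*}}
\newcommand{\etah}{\widehat\eta}
\newcommand{\kah}{\widehat\kappa}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pconv}{\stackrel{\mathbb P}{\longrightarrow}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Compensator-based inference with binned data:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

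\begin{document}
\maketitle

\begin{abstract}
The intensity of a signal over an unknown background can be inferred from binned Poisson counts by estimating one extra parameter, the compensator. \citet{BAb} obtain Gaussian limits for the resulting test statistics. This note derives those limits from the classical central limit theorem. When background-only counts are available, the estimation error obeys an exact linear identity, valid for every postulated background at once. The identity replaces the delta method and the propagation of the uncertainty on a fitted background, whose contribution to the limiting variance is shown to be zero. The argument also gives a necessary and sufficient condition on the binning. The condition is automatic in one dimension and cannot be omitted in higher dimensions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let a compact set $\X\subset\mathbb R^d$ be partitioned into hyperrectangles $\Delta_1,\dots,\Delta_k$ with common volume $v$, centres $x_1,\dots,x_k$ and largest diameter $\rho_k$. The physics sample consists of independent Poisson counts $n_1,\dots,n_k$, with total $N$ and
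\begin{equation}\label{eq:model}
E[n_i]=T\,F(\Delta_i),\qquad F=(1-\eta)F_b+\eta F_s,\qquad \eta\in[0,1).
\end{equation}
The signal distribution $F_s$ has a known density $f_s$, whereas the density $f_b$ of the background $F_b$ is unknown. One wishes to estimate $\eta$ and to test $H_0:\eta=0$ against $H_1:\eta>0$. All limits are taken in the regime
\begin{equation}\label{eq:regime}
k\to\infty,\qquad T/k\to c\in(0,\infty),\qquad \rho_k\to0,
\end{equation}
in which the average count per bin stays bounded \citep[cf.][]{AK}.

Compensator-based inference was introduced by \citet{BAa} for independent and identically distributed (i.i.d.) data. Its estimator of $\eta$ is a version of the ratio estimator of \citet{Vaz}, who prove a central limit theorem for i.i.d.\ data and a fixed weight function. \citet{BAb}, hereafter BA, treat binned data. Their main result, stated in their Propositions 1--3, is that three statistics $\mZ_1,\mZ_2,\mZ_3$ are asymptotically standard normal. They first prove a limit theorem for weighted Poisson sums and apply the delta method. For a fitted background, they then expand three estimators jointly and compute the resulting variances and covariances.

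The proof given here needs no such limit theorem and no delta method, and for $\mZ_2$ it needs neither the joint expansion nor the covariances. Its ingredients are classical. Poisson counts are viewed as the histogram of an i.i.d.\ sample of random size \citep[see][]{Kingman}. A ratio is studied through a linear pivot, as in \citet{Fieller}. Lastly, estimating a parameter has no first-order effect on a statistic whose limiting mean does not depend on it (\citealp{Randles}; \citealp[Sec.~6]{NM}). Our main observation is that this principle applies to the postulated background.

One qualification is unavoidable. BA state their results for every $d$, but their equation (19) uses $\rho_k=O(k^{-1})$. Since $v\le\rho_k^d$, this is possible only for $d=1$. We prove all three limits under the weaker condition
\begin{equation}\label{eq:mesh}
\rho_k=O(k^{-1/2}),
\end{equation}
which covers every grid in $d=1$ and square grids in $d=2$. On arbitrary grids satisfying \eqref{eq:regime}, we determine exactly when each limit holds. Those of $\mZ_1$ and $\mZ_2$ always hold under $H_0$, but can fail for $\eta>0$ in every dimension $d\ge2$.

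Section \ref{sec:identity} presents the identity. Sections \ref{sec:with} and \ref{sec:without} state the results with and without background-only data, and the proofs are collected in Appendix \ref{app}.

\section{An exact identity under model misspecification}\label{sec:identity}
Write $P[h]=\int h\,dP$. Let $g\ne f_s$ be a postulated background density with distribution $G$. Throughout, $f_s$ and $g$ are continuous, $g$ is positive, and $F_b$, like $G$, has support $\X$. Set
\[
S=\frac{f_s}{g}-1,\qquad \|S\|_G^2=G[S^2],\qquad \Sd=\frac{S}{\|S\|_G},\qquad \theta=F[\Sd],\qquad \delta=F_b[\Sd].
\]
The parameter $\delta$ is the compensator. Since $G[S]=0$, we have $F_s[\Sd]=G[(1+S)\Sd]=\|S\|_G$. Thus \eqref{eq:model} gives
\begin{equation}\label{eq:eta}
\eta=\frac{\theta-\delta}{\kappa},\qquad \kappa=\|S\|_G-\delta,
\end{equation}
provided that $\kappa\neq0$. As in \citet[Sec.~2]{BAa}, this is assumed whenever $\eta$ is to be estimated.

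Given any estimates $\Fh$ and $\Fh_b$ of $F$ and $F_b$, put
\[
\widehat\theta=\Fh[\Sd],\qquad \widehat\delta=\Fh_b[\Sd],\qquad \kah=\|S\|_G-\widehat\delta,\qquad \etah=\frac{\widehat\theta-\widehat\delta}{\kah}.
\]
Then $\kah(\etah-\eta)=\widehat\theta-(1-\eta)\widehat\delta-\eta\|S\|_G$; that is,
\begin{equation}\label{eq:key}
\boxed{\ \kah\,(\etah-\eta)=R[\Sd],\qquad R=\Fh-(1-\eta)\Fh_b-\eta F_s.\ }
\end{equation}
The signed measure $R$ does not involve $g$ and, by \eqref{eq:model}, it estimates the zero measure. A change of order $k^{-1/2}$ in a parameter of $g$ will therefore move $R[\Sd]$ by only $o_P(k^{-1/2})$.

\section{Inference when background-only counts are available}\label{sec:with}
Let $m_1,\dots,m_k$ be Poisson counts with means $T_bF_b(\Delta_i)$ and total $M$, independent of each other and of the physics sample. Assume that $T_b/k\to c_b\in(0,\infty)$. From now on, $\Fh$ and $\Fh_b$ place masses $n_i/N$ and $m_i/M$ at $x_i$. For a distribution $P$ on $\X$, let $\overline P$ place mass $P(\Delta_i)$ at $x_i$. Statistics may be defined arbitrarily on events of vanishing probability, such as $\{NM=0\}$.

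The first lemma below controls the sampling error and the second the binning error. Both are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:sample}
The following statements hold, and so do their analogues for $(F_b,M)$ in place of $(F,N)$.
\begin{enumerate}[label=(\roman*)]
\item Let $K\subset\mathbb R^p$ be compact, and let deterministic functions $h_{k,\beta}(x)$ converge uniformly on $K\times\X$ to a continuous function $h_\beta(x)$. Then $\Fk[h_{k,\beta}]\to F[h_\beta]$ and $\Fh[h_{k,\beta}]\pconv F[h_\beta]$, both in the supremum norm over $\beta\in K$.
\item If deterministic functions $h_k$ converge uniformly on $\X$ to a continuous function $h$, then $\sqrt N(\Fh-\Fk)[h_k]\dconv\N(0,\Var_F h)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bin}
If $h$ is continuously differentiable on $\X$ and $P$ has a density, then
\[
\max_i\Big|\frac1v\int_{\Delta_i}h(x)\,dx-h(x_i)\Big|=o(\rho_k)\qquad\text{and}\qquad(\overline P-P)[h]=o(\rho_k).
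\]
\end{lemma}

Let $\widehat\sigma^2_\theta$ and $\widehat\sigma^2_\delta$ be the variances of $\Sd$ under $\Fh$ and $\Fh_b$. Because $(\|S\|_G-\widehat\theta)/\kah=1-\etah$, the first statistic of BA is
\[
\mZ_1=\frac{\etah-\eta}{\widehat s},\qquad
\widehat s^{\,2}=\frac1{\kah^2}\Big(\frac{\widehat\sigma_\theta^2}{N}+\frac{(1-\etah)^2\widehat\sigma_\delta^2}{M}\Big).
\]

\begin{proposition}\label{prop:1}
$\mZ_1\dconv\N(0,1)$ if and only if
\begin{equation}\label{eq:crit1}
\eta\sqrt k\,(\Fk_s-F_s)[\Sd]\to0.
\end{equation}
This condition holds if $\eta=0$. It holds for every $\eta$ if $f_s$ and $g$ are continuously differentiable and \eqref{eq:mesh} is satisfied.
\end{proposition}
See Appendix \ref{app:1} for the proof.

Next, let the postulated density $g_\beta$ depend on $\beta\in\mB\subset\mathbb R^p$. A subscript $\beta$ marks quantities computed from $g_\beta$, and $\partial$ denotes differentiation in the parameter. Define
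\[
\ell_\beta=\log g_\beta,\qquad \ell_{k,\beta}(x)=\log\Big(\frac1v\int_{\Delta_i}g_\beta(y)\,dy\Big)\quad\text{for }x\in\Delta_i.
\]
Let $\bth$, $\beta_k$ and $\bts$ maximize $\Fh_b[\ell_{k,\beta}]$, $\Fk_b[\ell_{k,\beta}]$ and $F_b[\ell_\beta]$, respectively. Thus $\bth$ is the binned maximum likelihood estimator, $\beta_k$ is its value when the counts are replaced by their means, and $\bts$ is the Kullback--Leibler minimizer. The assumptions of Section \ref{sec:identity} now refer to $g=g_\bts$. The regularity conditions (C1)--(C3) used below are listed in Appendix \ref{app:cond}, where they are compared with those of BA.

The second statistic of BA carries a correction for the estimation of $\beta$:\footnote{We correct two misprints in BA. The denominator of $\etah_\bth$ contains $\widehat\delta_\bth$, as in their proof, rather than $\widehat\theta_\bth$. Also, $\Sd$ must be squared in the empirical variances of their Appendices A.5 and A.6.}
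\[
\mZ_2=\frac{\etah_\bth-\eta}{\big(\widehat s^{\,2}_\bth+\widehat E/M\big)^{1/2}},\qquad
\widehat E=\widehat\Gamma^\top\widehat J^{-1}\widehat V\widehat J^{-1}\widehat\Gamma
-\frac{2(1-\etah_\bth)}{\kah_\bth}\,\widehat\Gamma^\top\widehat J^{-1}\widehat C.
\]
Here, with everything evaluated at $\beta=\bth$,
\[
\widehat\Gamma=\partial\etah_\beta,\qquad
\widehat J=-\Fh_b[\partial^2\ell_{k,\beta}],\qquad
\widehat V=\Fh_b[\partial\ell_\beta\,\partial\ell_\beta^\top],\qquad
\widehat C=\Fh_b[\Sd_\beta\,\partial\ell_\beta];
\]
BA write $\widehat\Gamma$ out by the chain rule.

\begin{proposition}\label{prop:2}
Under (C1) and (C2), $\widehat E\pconv0$. Moreover, $\mZ_2\dconv\N(0,1)$ if and only if
\begin{equation}\label{eq:crit2}
\eta\sqrt k\,(\Fk_s-F_s)[\Sd_{\beta_k}]\to0.
\end{equation}
This condition holds if $\eta=0$. It holds for every $\eta$ under (C3) and \eqref{eq:mesh}.
\end{proposition}
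See Appendix \ref{app:2} for the proof. The vector $\Gamma_\bts$ in BA's limiting variance is the gradient of $(\theta_\beta-\delta_\beta)/\kappa_\beta$ at $\bts$. By \eqref{eq:eta}, this ratio is identically $\eta$, so $\Gamma_\bts=0$. To first order, one may therefore fit $g_\beta$ and then use $\mZ_1$ as though $g_\bth$ had been fixed in advance.

\subsection{Case study: a linear signal on a multidimensional grid}
Conditions \eqref{eq:crit1} and \eqref{eq:crit2} can fail for smooth models. Take $\X=[0,1]^d$ with $d\geq2$, $f_b=g=1$ and $f_s(x)=\frac12+t$, where $t$ is the first coordinate of $x$. Then $\Sd=\sqrt{12}\,(t-\frac12)$ and $\kappa=1/\sqrt{12}$. If the first axis is cut into $L$ equal intervals $I_j$ with centres $t_j$, then
\[
(\Fk_s-F_s)[\Sd]=\sqrt{12}\sum_{j=1}^L\int_{I_j}(t_j-t)\big(\tfrac12+t\big)\,dt=-\frac{1}{\sqrt{12}\,L^2}.
\]
Hence \eqref{eq:crit1} fails whenever $\eta>0$ and $k\ge L^4$. For $d\ge4$, this includes the cubic grid, $k=L^d$. For $d=2,3$, cut the last axis into $L^{5-d}$ equal pieces and the others into $L$. The same example applies to $\mZ_2$ with $g_\beta\propto e^{\beta t}$, $\beta\in[-1,1]$. This family satisfies all of BA's conditions and has $\beta_k=\bts=0$.

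\section{Bump hunting from the physics sample alone}\label{sec:without}
Without background-only counts, BA postulate the density $(1-2\lambda)q_\alpha+\lambda(\phi_1+\phi_2)$. Here $\lambda\in[0,\frac12)$ is fixed, $\phi_1$ and $\phi_2$ are fixed truncated Gaussian densities, and the baseline $q_\alpha$ is fitted to the physics sample. Define $\ell_\alpha$, $\ell_{k,\alpha}$, $\alh$, $\alpha_k$, $\als$ and $\widehat J$ as in Section \ref{sec:with}, with $(q_\alpha,F)$ in place of $(g_\beta,F_b)$. The same substitution applies to (C1)--(C3) and to the matrix $J$ defined there.

Let $u_\alpha$ be the function $S/\|S\|_G^2$ for this postulated density, which is assumed to differ from $f_s$ at $\als$. The target is $\theta_0=F[u_\als]$, and its estimator is $\widehat\theta_0=\Fh[u_\alh]$. Since $\theta_0=\eta+(1-\eta)\delta/\|S\|_G$, the target is a lower bound on $\eta$ when the compensator is nonpositive. With $D=F[\partial u_\als]$ and $\widehat D=\Fh[\partial u_\alh]$, set
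\[
\psi=u_\als+D^\top J^{-1}\partial\ell_\als,\qquad
\widehat\psi=u_\alh+\widehat D^\top\widehat J^{-1}\partial\ell_\alh,\qquad
\widehat\sigma_0^2=\Fh[\widehat\psi^{\,2}]-\widehat\theta_0^{\,2}.
\]
Expanding the square recovers BA's variance estimator, so their third statistic is $\mZ_3=\sqrt N(\widehat\theta_0-\theta_0)/\widehat\sigma_0$. As their studentization presupposes, we take the limiting variance $\Var_F\psi$ to be positive.

\begin{proposition}\label{prop:3}
Under (C1) and (C2), $\mZ_3\dconv\N(0,1)$ if and only if $\sqrt k\,(\Fk[u_{\alpha_k}]-\theta_0)\to0$. This condition holds under (C3) and \eqref{eq:mesh}.
\end{proposition}
In this setting the fit does contribute to the variance. The proof, in Appendix \ref{app:3}, linearizes in $\alpha$ as BA do and then applies Lemma \ref{lem:sample}.

\appendix
\section{Proof of main results}\label{app}

\subsection{Proof of Lemmas \ref{lem:sample} and \ref{lem:bin}}\label{app:lemmas}
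\emph{Lemma \ref{lem:sample}.} Given $N$, the counts are multinomial. We may thus regard them as the bin counts of $X_1,\dots,X_N$, where $X_1,X_2,\dots$ are i.i.d.\ from $F$ and independent of $N$. Note that $N/k\pconv c$.

(i) Uniformly in $\beta$, $i$ and $x\in\Delta_i$, we have $h_{k,\beta}(x_i)-h_\beta(x)\to0$. Hence $\Fk[h_{k,\beta}]$ and $\Fh[h_{k,\beta}]$ are uniformly within $o(1)$ of $F[h_\beta]$ and $N^{-1}\sum_{j\le N}h_\beta(X_j)$, respectively. The family $\{h_\beta\}$ is compact in the supremum norm, so the law of large numbers applied to a finite $\varepsilon$-net, for each $\varepsilon>0$, gives the claim.

(ii) Let $e_k(x)=h_k(x_i)-h(x)$ for $x\in\Delta_i$. Then
\[
\sqrt N(\Fh-\Fk)[h_k]=\frac1{\sqrt N}\sum_{j\le N}\big(h(X_j)-F[h]\big)+\frac1{\sqrt N}\sum_{j\le N}\big(e_k(X_j)-F[e_k]\big).
\]
Condition on $N$. The classical central limit theorem applies to the first term, and the second has mean square at most $\sup e_k^2\to0$. \hfill$\square$

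\medskip\noindent
\emph{Lemma \ref{lem:bin}.} Uniformly in $i$ and $x\in\Delta_i$, we have $h(x)-h(x_i)=\nabla h(x_i)^\top(x-x_i)+o(\rho_k)$. The linear term integrates to zero over $\Delta_i$, which gives the first claim. Let $w$ be the density of $P$, and let $w_k$ equal the average of $w$ on each bin. Writing $w=w_k+(w-w_k)$,
\[
(\overline P-P)[h]=\sum_i\int_{\Delta_i}\big(h(x_i)-h(x)\big)w(x)\,dx=o(\rho_k)+O(\rho_k)\,\|w-w_k\|_{L_1}.
\]
The last norm tends to zero for continuous $w$. It does so for every integrable $w$ by approximation, since averaging over bins is a contraction in $L_1$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:1}}\label{app:1}
Binning preserves the mixture, that is, $\Fk=(1-\eta)\Fk_b+\eta\Fk_s$. Therefore
\[
R=(\Fh-\Fk)-(1-\eta)(\Fh_b-\Fk_b)+\eta(\Fk_s-F_s).
\]
The first two terms are independent. For any deterministic $h_k$ converging uniformly to $\Sd$, Lemma \ref{lem:sample}(ii) thus gives
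\begin{equation}\label{eq:clt}
\sqrt k\,R[h_k]-\eta\sqrt k\,(\Fk_s-F_s)[h_k]\dconv\N(0,\tau^2),\qquad
\tau^2=\frac{\Var_F\Sd}{c}+\frac{(1-\eta)^2\Var_{F_b}\Sd}{c_b}.
\end{equation}
Here $\tau>0$, because $\Sd$ is continuous and nonconstant on the support of $F_b$.

By Lemma \ref{lem:sample}(i), the first two moments of $\Sd$ under $\Fh$ and $\Fh_b$ are consistent. Hence $\kah\pconv\kappa$, $\etah\pconv\eta$ and $k\widehat s^{\,2}\pconv\tau^2/\kappa^2$, and \eqref{eq:key} yields
\begin{equation}\label{eq:Z}
\mZ_1=\frac{\sqrt k\,R[\Sd]}{\operatorname{sign}(\kappa)\,\tau+o_P(1)}.
\end{equation}
Take $h_k=\Sd$ in \eqref{eq:clt}. By Slutsky's theorem, $\mZ_1\dconv\N(0,1)$ exactly when the deterministic shift in \eqref{eq:clt} tends to zero, which is \eqref{eq:crit1}. If $f_s$ and $g$ are continuously differentiable, that shift is $o(\sqrt k\rho_k)$ by Lemma \ref{lem:bin}, and so vanishes under \eqref{eq:mesh}. \hfill$\square$

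\subsection{Regularity conditions for a parametric background}\label{app:cond}
\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=3em]
\item $\mB$ is compact, $g_\beta>0$, and $g_\beta(x)$, $\partial g_\beta(x)$, $\partial^2g_\beta(x)$ are continuous on $\mB\times\X$.
\item The maximizer $\bts$ is unique and interior to $\mB$, and $J=-F_b[\partial^2\ell_\bts]$ is invertible.
\item The functions $f_s$, $g_\bts$ and $\partial g_\bts$ are continuously differentiable in $x$.
\end{enumerate}
These are BA's conditions (A2)--(A6), together with what their proofs take for granted. They divide by $g_\beta$, treat $\bts$ as unique and invert $J$. We read their continuity conditions jointly in $(\beta,x)$, since they use convergence uniformly in $\beta$. We read differentiability in $x$ as continuous differentiability, since they use bounds on the derivatives in $x$. Their concavity condition (A1) is not needed.

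\subsection{Proving that $\bth-\beta_k=O_P(k^{-1/2})$}\label{app:mle}
This is the standard likelihood argument \citep[cf.][]{Wald,White}. Assume (C1) and (C2). Then $\ell_{k,\beta}$ and its first two derivatives in $\beta$ converge uniformly to $\ell_\beta$ and its derivatives. By Lemma \ref{lem:sample}(i), $\Fh_b[\ell_{k,\beta}]$ and $\Fk_b[\ell_{k,\beta}]$ converge uniformly to $F_b[\ell_\beta]$, a continuous function with a unique maximizer on a compact set. Hence $\bth\pconv\bts$ and $\beta_k\to\bts$.

With probability tending to one, both maximizers are then interior, so $\Fh_b[\partial\ell_{k,\bth}]=0=\Fk_b[\partial\ell_{k,\beta_k}]$. Integrating the Hessian along the segment from $\bth$ to $\beta_k$ and using Lemma \ref{lem:sample}(i) gives
\begin{equation}\label{eq:mle}
\big(J+o_P(1)\big)(\bth-\beta_k)=\Fh_b[\partial\ell_{k,\beta_k}]=(\Fh_b-\Fk_b)[\partial\ell_{k,\beta_k}].
\end{equation}
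The right side is $O_P(k^{-1/2})$ by Lemma \ref{lem:sample}(ii), and therefore so is $\bth-\beta_k$.

If (C3) also holds, the first part of Lemma \ref{lem:bin}, applied to $g_\bts$ and $\partial g_\bts$, gives $\partial\ell_{k,\bts}(x_i)=\partial\ell_\bts(x_i)+o(\rho_k)$ uniformly in $i$. The same integration, now from $\beta_k$ to $\bts$, and the second part of that lemma give
\begin{equation}\label{eq:drift}
\big(J+o(1)\big)(\beta_k-\bts)=\Fk_b[\partial\ell_{k,\bts}]=F_b[\partial\ell_\bts]+o(\rho_k)=o(\rho_k).
\end{equation}
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:2}}\label{app:2}
Choose a closed ball $K\subset\mB$ centred at $\bts$ on which $\|S_\beta\|_{G_\beta}>0$. Then $\Sd_\beta$ and $\partial\Sd_\beta$ are continuous on $K\times\X$. Since $F-(1-\eta)F_b-\eta F_s=0$, Lemma \ref{lem:sample}(i) gives
\begin{equation}\label{eq:flat}
\sup_{\beta\in K}\big|\partial R[\Sd_\beta]\big|=\sup_{\beta\in K}\big|R[\partial\Sd_\beta]\big|\pconv0.
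\end{equation}
As $\bth-\beta_k=O_P(k^{-1/2})$, it follows that $R[\Sd_\bth]=R[\Sd_{\beta_k}]+o_P(k^{-1/2})$.

Let $\kappa$ and $\tau$ refer to $g=g_\bts$. By Lemma \ref{lem:sample}(i) and $\bth\pconv\bts$, we again have $\kah_\bth\pconv\kappa$, $\etah_\bth\pconv\eta$ and $k\widehat s^{\,2}_\bth\pconv\tau^2/\kappa^2$, as well as $\widehat J\pconv J$. Differentiating \eqref{eq:key} at $\bth$ gives
\[
\kah_\bth\,\widehat\Gamma=R[\partial\Sd_\bth]-(\etah_\bth-\eta)\,(F_s-\Fh_b)[\partial\Sd_\bth]\pconv0.
\]
Since $\widehat V$ and $\widehat C$ are bounded when $\bth\in K$, we conclude that $\widehat E\pconv0$. The analogue of \eqref{eq:Z} is therefore
\[
\mZ_2=\frac{\sqrt k\,R[\Sd_{\beta_k}]+o_P(1)}{\operatorname{sign}(\kappa)\,\tau+o_P(1)},
\]
and \eqref{eq:clt} with $h_k=\Sd_{\beta_k}$ gives the criterion \eqref{eq:crit2}. Under (C3), Lemma \ref{lem:bin} and \eqref{eq:drift} yield
\[
(\Fk_s-F_s)[\Sd_{\beta_k}]=(\Fk_s-F_s)[\Sd_\bts]+O(|\beta_k-\bts|)=o(\rho_k),
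\]
so that \eqref{eq:mesh} implies \eqref{eq:crit2}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:3}}\label{app:3}
Appendix \ref{app:mle} applies to $(q_\alpha,F)$, and $u_\alpha(x)$ and $\partial u_\alpha(x)$ are jointly continuous for $\alpha$ near $\als$. Let $\psi_k=u_{\alpha_k}+D^\top J^{-1}\partial\ell_{k,\alpha_k}$, which converges uniformly to $\psi$. The mean value theorem, Lemma \ref{lem:sample}(i) and \eqref{eq:mle} give
\[
\widehat\theta_0=\Fh[u_{\alpha_k}]+\big(D+o_P(1)\big)^\top(\alh-\alpha_k)
=\Fk[u_{\alpha_k}]+(\Fh-\Fk)[\psi_k]+o_P(k^{-1/2}).
\]
By Lemma \ref{lem:sample}(ii), $\sqrt N(\widehat\theta_0-\Fk[u_{\alpha_k}])\dconv\N(0,\Var_F\psi)$. By Lemma \ref{lem:sample}(i), $\widehat D\pconv D$ and $\widehat J\pconv J$, so $\sup_{\X}|\widehat\psi-\psi|\pconv0$ and $\widehat\sigma_0^2\pconv F[\psi^2]-\theta_0^2$. This limit equals $\Var_F\psi$ because $F[\partial\ell_\als]=0$. The stated criterion now follows from Slutsky's theorem and $N/k\pconv c$. Under (C3), Lemma \ref{lem:bin} and \eqref{eq:drift} yield
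\[
\Fk[u_{\alpha_k}]-\theta_0=(\Fk-F)[u_\als]+O(|\alpha_k-\als|)=o(\rho_k),
\]
which is $o(k^{-1/2})$ under \eqref{eq:mesh}. \hfill$\square$

\begin{thebibliography}{10}

\bibitem[Algeri and Khmaladze(2024)]{AK}
Algeri, S., Khmaladze, E.V., 2024. On the statistical analysis of grouped data: when Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.

\bibitem[Banerjee and Algeri(2026a)]{BAa}
Banerjee, A., Algeri, S., 2026a. Compensator-based inference for signal detection under unknown background. arXiv:2605.20508.

\bibitem[Banerjee and Algeri(2026b)]{BAb}
Banerjee, A., Algeri, S., 2026b. Compensator-based inference for signal detection under unknown background: the binned data case. arXiv:2607.06939.

\bibitem[Fieller(1954)]{Fieller}
Fieller, E.C., 1954. Some problems in interval estimation. Journal of the Royal Statistical Society, Series B 16, 175--185.

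\bibitem[Kingman(1993)]{Kingman}
Kingman, J.F.C., 1993. Poisson Processes. Oxford University Press.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.K., McFadden, D., 1994. Large sample estimation and hypothesis testing. In: Handbook of Econometrics, vol.~IV, ch.~36. Elsevier.

\bibitem[Randles(1982)]{Randles}
Randles, R.H., 1982. On the asymptotic normality of statistics with estimated parameters. Annals of Statistics 10, 462--474.

\bibitem[Vaz et~al.(2019)]{Vaz}
Vaz, A.F., Izbicki, R., Stern, R.B., 2019. Quantification under prior probability shift: the ratio estimator and its extensions. Journal of Machine Learning Research 20. arXiv:1807.03929.

\bibitem[Wald(1949)]{Wald}
Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. Annals of Mathematical Statistics 20, 595--601.

\bibitem[White(1982)]{White}
White, H., 1982. Maximum likelihood estimation of misspecified models. Econometrica 50, 1--25.

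\end{thebibliography}
\end{document}
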